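# Accuracy Without an Exponential Bullwhip: A Sharp Inefficiency Law and a Post-Processor for Arbitrary Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

When every stage of a supply chain forecasts its own incoming orders, order variance can grow exponentially with the number of stages. The usual remedies are to share downstream data or to give up forecast accuracy. We prove that neither is necessary. Consider $n$ order-up-to stages with total lead time $N$. For any stationary demand, any forecasting methods and any private information, the variance amplification is at most $30N^2\rho_1\cdots\rho_n$. Here $\rho_k$ is stage $k$'s forecast-error variance divided by the smallest it could achieve from its own information. Both the quadratic factor and the product are sharp. We then introduce **Baseline Calibration**, an online post-processor for black-box forecasts. On every bounded demand sequence it preserves each stage's mean squared error and limits amplification to $100N^2$, up to terms that vanish with the horizon. It uses no demand model and no shared data. For holding and stockout costs $h\le p$ the conclusion reverses: cost-minimizing stages can amplify exponentially, and the worst-case rate per stage is exactly $1+p/h$.

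## 1 Introduction

A forecast in a supply chain sets one firm's inventory, and its revisions become the next firm's demand. Forouhesh (2026) argues that forecasts trained for accuracy send avoidable volatility upstream. That paper adds a smoothing layer that stabilizes orders but increases stockouts, and it reports a lower total cost only when $h/p\gtrsim0.2$. It leaves open whether accuracy and upstream stability must be traded against each other at all.

Existing multi-stage theory cannot settle this, because it treats linear forecasting rules or specific demand and information models. Bounding order variance one stage at a time also fails. Even an optimal forecast can multiply that variance by $L+1$ at a stage with lead time $L$, so this approach gives an exponential bound.

We track a different quantity, the variance of a slowly smoothed baseline of the order stream. An optimal forecast can barely increase it. Any other forecast acquires the same property once it satisfies a single moment inequality, and that inequality can be enforced without losing accuracy.

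**Contributions.**

1. **A Sharp Inefficiency Law.** If $O^n$ denotes the orders of stage $n$ and $D$ the customer demand, then
$$\operatorname{Var}O^n\le30N^2\,\rho_1\cdots\rho_n\operatorname{Var}D$$
(Theorem 1). Optimal forecasts therefore never produce exponential amplification, however information is distributed. Gaussian examples attain the bound up to a constant (Theorem 3).

2. **A Distribution-Free Post-Processor.** Baseline Calibration achieves amplification $O(N^2)$ for arbitrary forecasts and arbitrary bounded demand, with vanishing average regret at every stage. Peak orders and all error terms are polynomial in $N$ and independent of the number of products (Theorem 2).

3. **Saturation Without Information Sharing.** Under short-memory demand and optimal forecasts from order histories alone, order variance converges along the chain. Its limit is the same as under full sharing (Theorem 4).

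4. **The Exact Exponent for Holding and Stockout Costs.** When each stage minimizes newsvendor cost, the worst-case growth rate is $1+\max(p/h,h/p)$, even under full sharing (Theorem 5).

**Scope and positioning.** We use the standard linear order-up-to model: shortages are backlogged, returns are allowed, and suppliers deliver on time. Forecasts may be nonlinear and may use promotional calendars or any other side information.

## 2 Related Work

### 2.1 Fixed Forecasting Rules and the Bullwhip Effect

Lee et al. (1997) identify forecast updating as a cause of amplification. For moving averages, Chen et al. (2000) obtain a lower bound that is quadratic in total lead time with centralized demand data and multiplicative across stages without it. Dejonckheere et al. (2003) and Ouyang and Daganzo (2006) analyze linear time-invariant rules through their transfer functions. Long et al. (2026) prove exponential growth in a linear benchmark for chains of AI agents. Theorem 1 shows that exponential growth always requires forecasts that waste information the stages already hold.

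### 2.2 Optimal Forecasts and Information Sharing

The closest results concern minimum mean squared error forecasts. Alwan et al. (2003) and Hosoda and Disney (2006) treat AR(1) demand, and Gilbert (2005) treats ARIMA demand. When all stages know the demand shocks, the chain acts as one stage with lead time $N$. The formula of Chen and Lee (2009) and Cauchy–Schwarz then bound amplification by $N+1$. Giloni et al. (2014) show that upstream stages may be unable to recover those shocks, and they propagate ARMA-type models stage by stage. We know of no earlier polynomial bound for general demand and unequal information, and no earlier bound of this kind in terms of forecast inefficiency.

### 2.3 Order Smoothing and Forecast Stability

Balakrishnan et al. (2004), Caldentey et al. (2026) and Wen et al. (2026) trade downstream inventory variability for smoother or more predictable orders. Van Belle et al. (2026) and Li et al. (2026) study the stabilization of learned forecasts. The idea of a drop-in layer built around a smooth baseline comes from Forouhesh (2026). We use the baseline to test a forecast, and we correct the forecast only as far as that test requires.

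### 2.4 Online Calibration

Enforcing moment conditions on arbitrary sequences goes back to Blackwell (1956) and to defensive forecasting (Vovk et al., 2005). Foster and Hart (2023) calibrate forecasts without worsening their squared error. We also borrow virtual queues (Neely, 2010), interleaving for delayed feedback (Weinberger and Ordentlich, 2002), and the hyperbolic cosine potential (Pinelis, 1994). The new ingredient is a moment condition that controls amplification along the whole chain.

## 3 Method: Baseline Calibration via One Moment Inequality

### 3.1 Order-Up-To Formulation

Streams take values in $\mathbb R^d$, with one coordinate per product and Euclidean norm $|\cdot|$. Put $O^0=D$. Stage $k\in\{1,\dots,n\}$ has an integer lead time $L_k\ge1$, and $N=\sum_kL_k$. After seeing $O^{k-1}_t$, the stage chooses an order-up-to level $Y^k_t$, which is its forecast of
$$\Lambda^k_t=\sum_{j=1}^{L_k}O^{k-1}_{t+j}.$$
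It then orders
$$O^k_t=O^{k-1}_t+Y^k_t-Y^k_{t-1}.\tag{1}$$
The error $e^k_t=\Lambda^k_t-Y^k_t$ is minus the net inventory at time $t+L_k$. Forecast-error variance and inventory variance therefore coincide. Equation (1) is equivalent to
$$O^{k-1}_{t+L_k}=O^k_t+e^k_t-e^k_{t-1}.\tag{2}$$

Both equations continue to hold for deviations from a commonly known demand plan, such as a mean or a calendar effect. For a single stage we write $o,o',y,\Lambda,e,L$ for its input, output, forecast, target, error and lead time.

### 3.2 The Smoothed Baseline

For $0<a\le1$ put
$$\beta=\frac{1-a}{1+a},\qquad\alpha=1-\beta,\qquad(S_\beta u)_t=\sum_{j\ge0}\beta^ju_{t-j}.$$
Thus $\alpha S_\beta u$ is the exponentially smoothed baseline of $u$. We have
$$\|u\|\le(1+\beta)\|S_\beta u\|,\qquad\|S_\beta u\|\le\frac{\|u\|}{1-\beta}.\tag{3}$$
This holds both in the stationary $L^2$ norm and in the $\ell^2$ norm up to any fixed time. Passing to baselines and back costs a factor $a^{-2}$ in variance, once for the whole chain. We take $a$ of order $1/N$.

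Let $x=S_\beta o$, $x'=S_\beta o'$ and $E=S_\beta e$. Define
$$Z_t=x'_t-\gamma E_{t-L},\qquad\gamma=\frac{\beta^L}{2L-1}.\tag{4}$$
The stage can compute $Z_t$ at time $t$. Lemma 2 shows that if $\sum_t\langle e_t,Z_t\rangle\ge0$, then $\sum_t|x'_t|^2$ exceeds $\sum_t|x_t|^2$ by a factor of at most $1+6aL$. If the inequality fails, then $Z_t$ predicts the forecast error, so correcting the failure also helps accuracy.

### 3.3 The Post-Processor

Fix a horizon $T>N$ and normalize so that $|D_t|\le1$. Orders and forecasts are zero for $t\le0$. The common parameters are
$$a=\frac1{6N},\qquad\ell=\log(10T^2),\qquad\epsilon=\frac1{25\ell^2nN},$$
$$B_1=\frac1\epsilon,\qquad B_{k+1}=\Bigl(1+\sqrt{\tfrac{L_k}{nN}}\Bigr)B_k.$$
Stage $k$ sets $L=L_k$, $B=B_k$ and
$$\zeta=1-(1-\epsilon)^L,\qquad\Psi(g)=\cosh\frac{\sqrt\zeta\,|g|}{3B},\qquad\mu=B^2T^{-1/3},\qquad\eta=\frac{\mu}{(80NB^2)^2}.$$
At time $t\ge1$ it receives $o_t$ and a black-box forecast $\hat y_t$, and performs three steps.

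1. **Update.** The error $e_s$ for $s=t-L$ is now known. Set
$$E_s=\beta E_{s-1}+e_s,\quad G_s=(1-\zeta)G_{s-L}+e_s,\quad Q_s=\bigl(Q_{s-L}-\langle e_s,Z_s\rangle\bigr)_+.$$
All three vanish for $s\le-L$.

2. **Clip.** Let $\bar x=S_{1-\epsilon}o$. Let $C_t$ be the closed ball with center $-\bar x_t$ and radius $(1+\epsilon L)B$. Put $\check y_t=\operatorname{Proj}_{C_t}\hat y_t$.

3. **Correct.** Put $\theta_t=\eta Q_{t-L}$, $g_t=(1-\zeta)G_{t-L}$ and $z_t=\beta x'_{t-1}+o_t-y_{t-1}-\gamma E_{t-L}$. Output
$$y_t=\operatorname{Proj}_{C_t}\frac{\check y_t-\theta_tz_t+\mu\nabla\Psi(g_t)}{1+\theta_t}.\tag{5}$$

By (1) and (4), $Z_t=y_t+z_t$. The queue $Q$ enforces the moment inequality. The clipping and the term in $G$ keep rare large orders from compounding upstream. Each period takes $O(d)$ operations and the state has size $O(Ld)$.

## 4 Worst-Case Evaluation

The table lists the worst-case order of $\operatorname{Var}O^n/\operatorname{Var}D$ for unit lead times. Formal statements and proofs are in Appendix A.

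| Forecasts | Amplification | Theorems |
|---|---|---|
| Inefficiencies $\rho_k$, any information | $O(n^2\prod_k\rho_k)$, sharp | 1, 3 |
| Optimal, any information | $\Theta(n^2)$ | 1, 3 |
| Optimal, any information, i.i.d. demand | $\Theta(n)$ | 1, 3 |
| Arbitrary, post-processed, as $T\to\infty$ | $O(n^2)$ | 2 |
| Newsvendor-optimal, $h\le p$ | $(1+p/h)^{n+o(n)}$ | 5 |

**Finding 1: Training for squared error is not enough.** Let demand be a sinusoid of frequency $\omega=2\pi/7$ with uniform phase. Let each stage fit an AR(1) model by least squares. Every stage obtains the coefficient $\cos\omega$ and multiplies variance by $1+2\cos\omega\sin^2\omega\approx1.76$.

**Finding 2: The exponential growth can be removed at no asymptotic loss in squared error.** Theorem 2 applies to that example and to every other forecaster. Its only cost in average squared error is $\operatorname{poly}(N,\log T)\,T^{-1/3}$.

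**Finding 3: Newsvendor cost does conflict with stability.** Suppose a stage adds a safety stock $s_t$ to its conditional mean, and that this mean has error variance $v$. Then $\rho=1+\operatorname{Var}(s_t)/v$. A constant safety stock is harmless, but a cost-minimizing one may fluctuate. At a 95% service level the worst-case growth rate is 20 per stage.

## 5 Conclusion and Future Work

Under squared error, exponential amplification requires inefficient forecasts, and each stage can remove its share of it locally. Under holding and stockout costs, exponential amplification can result from every stage acting optimally.

**Limitations.** The post-processor needs $n$, $N$, $T$ and its bound $B_k$ in advance. Its regret is measured on the stream the stage actually receives. The finite-horizon constants are large, and we have not tested the method on data. Capacity limits and lost sales are outside the model.

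**Future Work.** Our quadratic example uses private signals. We do not know whether optimal forecasts from order histories alone can reach quadratic amplification.

## Appendix A: Theoretical Guarantees

### A.1 Notation and the stationary model

Let $L^2_0$ be the space of centered square-integrable random vectors in $\mathbb R^d$. Write $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$. Theorem 2 makes no stochastic assumption. The other theorems use the following setting.

**Assumption 1.** An invertible measure-preserving time shift induces a unitary operator $U$ on $L^2_0$. After subtracting means, $O^k_t=U^tO^k_0$ and $Y^k_t=U^tY^k_0$. Stage $k$ has an *information space*: a closed subspace $H_k\subseteq L^2_0$ that contains $O^{k-1}_0$ and $Y^k_0$ and satisfies $U^{-1}H_k\subseteq H_k$.

For example, $H_k$ may consist of all centered square-integrable functions of what the stage knows at time 0. It may also be just the closed linear span of its past inputs and forecasts. No relation between different $H_k$ is assumed.

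The *inefficiency* $\rho_k$ is the least number $\rho\ge1$ such that
$$\|\Lambda^k_0-Y^k_0\|^2\le\rho\,\operatorname{dist}(\Lambda^k_0,H_k)^2,$$
and it is infinite if there is none. The stage is *efficient* if $\rho_k=1$.

### A.2 Theorem 1: The inefficiency law

**Lemma 1 (One stationary stage).** For a stage with finite inefficiency $\rho$ and every $0<a\le1$,
$$\|S_\beta o'\|^2\le\rho\,(1+2aL)^2\,\|S_\beta o\|^2.$$
If $\rho=1$, the factor can be replaced by $1+aL$.

*Proof.* Identify each process with its value at time 0. Let $V$ be the restriction of $U^{-1}$ to the stage's information space $H$. It is an isometry, and $V^{*j}u$ is the projection of $U^ju$ onto $H$. The operator $P=I-VV^*$ projects $H$ onto $\ker V^*=H\ominus VH$. The spaces $U^j\ker V^*$, $j\in\mathbb Z$, are mutually orthogonal.

Put $R=(I-\beta V)^{-1}$, so that $x=Ro$ and $x'=Ro'$. Define
$$u_i=PV^{*i}x,\qquad b^2=\sum_{i=0}^{L-1}\|u_i\|^2.$$
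Iterating $\|u\|^2=\|Pu\|^2+\|V^*u\|^2$ gives
$$\|x\|^2=\|V^{*L}x\|^2+b^2.\tag{6}$$
Since $o=x-\beta Vx$ and $PV=0$, we have $PV^{*i}o=u_i-\beta u_{i-1}$, with $u_{-1}=0$. Hence
$$c_i:=\sum_{l=0}^iPV^{*l}o=u_i+\alpha\sum_{l<i}u_l.\tag{7}$$

*Step 1 (the optimal error).* The projection of $\Lambda$ onto $H$ is $y^*=\sum_{j=1}^LV^{*j}o$. Iterating the identity $Uu=V^*u+UPu$ for $u\in H$ gives
$$\Lambda-y^*=\sum_{i=0}^{L-1}U^{L-i}c_i.$$
The summands are orthogonal. By (7) and Minkowski's inequality,
$$\|\Lambda-y^*\|\le(1+\alpha(L-1))\,b.$$
Let $\delta=y-y^*\in H$. By Pythagoras, $\|\delta\|^2\le(\rho-1)\|\Lambda-y^*\|^2$. Using $1+\beta=2/(1+a)$ and $(1+a)\alpha=2a$, we obtain
$$\frac{\|\delta\|}{1+\beta}\le\frac{\kappa b}2,\qquad\kappa:=\sqrt{\rho-1}\,(1+2aL).\tag{8}$$

*Step 2 (the outgoing baseline).* From $VV^*=I-P$,
$$o+(I-V)y^*=V^{*L}o+c_{L-1},\qquad V^{*L}o=(I-\beta V)V^{*L}x-\beta u_{L-1}.$$
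By (7), $c_{L-1}-\beta u_{L-1}=\alpha w$, where $w=\sum_{i<L}u_i\in\ker V^*$. Since $o'=o+(I-V)(y^*+\delta)$,
$$x'=V^{*L}x+\alpha Rw+R(I-V)\delta.\tag{9}$$
The vectors $V^jw$ are orthogonal, so
$$\|\alpha Rw\|^2=\frac{\alpha^2}{1-\beta^2}\|w\|^2=a\|w\|^2\le aLb^2.$$

*Step 3 (an orthogonality).* Let $W=(V-\beta I)R$, the Möbius transform of $V$. It is an isometry, because $\|(V-\beta I)u\|=\|(I-\beta V)u\|$. Direct calculation gives
$$R(I-V)=\frac{I-W}{1+\beta}.$$
Also $V^*Rw=\beta Rw$, so $Rw$ is orthogonal to the range of $W$. Equations (8) and (9) now give
$$\|x'\|\le\|V^{*L}x\|+\Bigl(\frac\kappa2+\sqrt{aL+\frac{\kappa^2}4}\Bigr)b.$$
By Cauchy–Schwarz and (6),
$$\|x'\|^2\le\Bigl[1+\Bigl(\frac\kappa2+\sqrt{aL+\frac{\kappa^2}4}\Bigr)^2\Bigr]\|x\|^2.$$
The bracket equals $1+aL$ when $\rho=1$. In general it is at most $1+2aL+\kappa^2\le\rho(1+2aL)^2$. ∎

**Theorem 1 (Inefficiency law).** Suppose Assumption 1 holds and every $\rho_k$ is finite.

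(a) $\operatorname{Var}O^n\le30N^2\,\rho_1\cdots\rho_n\operatorname{Var}D$.

(b) If every stage is efficient and $N\ge2$, then $\operatorname{Var}O^n\le\frac{\mathrm e^2}4N^2\operatorname{Var}D$.

(c) If $\operatorname{Var}\sum_jc_jD_{-j}\le\sigma^2\sum_jc_j^2$ for all finite real sequences $(c_j)$, then $\operatorname{Var}O^n\le15N\sigma^2\rho_1\cdots\rho_n$.

*Proof.* The norm $\|S_\beta O^k\|$ does not depend on any information space, so Lemma 1 can be applied to each stage in turn. With (3),
$$\operatorname{Var}O^n\le(1+\beta)^2\mathrm e^{4aN}\rho_1\cdots\rho_n\|S_\beta D\|^2\le a^{-2}\mathrm e^{4aN}\rho_1\cdots\rho_n\operatorname{Var}D.$$
Take $a=1/(2N)$. Since $4\mathrm e^2<30$, this proves (a). For (c), use the same $a$ and $\|S_\beta D\|^2\le\sigma^2/(1-\beta^2)$. For (b), the improved factor gives $a^{-2}\mathrm e^{aN}$, and we take $a=2/N$. ∎

**Remark (Non-normality).** The operator $V^*$ is the stage's Koopman prediction operator, and $P=V^*V-VV^*$ is its failure to be normal. If $P=0$, Step 2 shows that an efficient stage leaves variance unchanged. This gives a coordinate-free link between the bullwhip effect and the non-normality that Forouhesh (2026) examines empirically.

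### A.3 Theorem 2: Guarantees for Baseline Calibration

We first consider one stage. Its input is given up to time $M+L\le T$, and it forecasts at times $1,\dots,M$. Note that $e_t=0$ for $t\le-L$, and that $Z_t=0$ and $Q_t=0$ for $t\le0$.

**Lemma 2 (Pathwise energy inequality).** Suppose $a(2L-1)\le1/3$. For all inputs and all forecasts,
$$\sum_{t\le M}|x'_t|^2\le(1+6aL)\Bigl(\sum_{t\le M+L}|x_t|^2-2\sum_{t\le M}\langle e_t,Z_t\rangle\Bigr).$$

*Proof.* Unmarked sums run over $t\le M$. Put
$$c=a(2L-1),\qquad\mathcal E=\sum|e_t|^2,\qquad\mathcal R=\alpha^2\sum|E_{t-1}|^2,$$
and let $f_t=E_t-E_{t-1}=e_t-\alpha E_{t-1}$. Applying $S_\beta$ to (2) gives $x_{t+L}=x'_t+f_t$.

*Step 1 (the increments).* Expand $|e_t|^2=|f_t+\alpha E_{t-1}|^2$, using $2\langle f_t,E_{t-1}\rangle=|E_t|^2-|E_{t-1}|^2-|f_t|^2$. Summing gives $\mathcal E=\beta\sum|f_t|^2+\alpha|E_M|^2+\mathcal R$. Hence
$$\sum|f_t|^2\ge\mathcal E-\mathcal R-\alpha|E_M|^2.\tag{10}$$

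*Step 2 (the delayed errors).* Square $E_t=\beta E_{t-1}+e_t$ and sum. Since $(1-\beta^2)/\alpha^2=1/a$,
$$|E_M|^2+\frac{\mathcal R}a=\mathcal E+2\beta\sum\langle e_t,E_{t-1}\rangle.$$
Substitute $\beta E_{t-1}=\beta^LE_{t-L}+\sum_{j=1}^{L-1}\beta^je_{t-j}$, and use $\sum\langle e_t,e_{t-j}\rangle\le\mathcal E$. Dividing by $2L-1$ gives
$$\mathcal E+2\gamma\sum\langle e_t,E_{t-L}\rangle\ge\frac{\mathcal R}c+\frac{|E_M|^2}{2L-1}.\tag{11}$$

*Step 3 (combination).* Let $s=c/(1-c)$. Young's inequality gives
$$2\alpha\sum\langle x'_t,E_{t-1}\rangle\le s\sum|x'_t|^2+\frac{\mathcal R}s.$$
Expand $|x'_t+f_t|^2$ and apply this bound, (4), (10) and (11):
$$\sum|x_{t+L}|^2\ge(1-s)\sum|x'_t|^2+2\sum\langle e_t,Z_t\rangle+\Bigl(\frac1c-1-\frac1s\Bigr)\mathcal R+\Bigl(\frac1{2L-1}-\alpha\Bigr)|E_M|^2.$$
The coefficient of $\mathcal R$ is zero. The last coefficient is nonnegative because $\alpha\le2a$. Finally,
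$$\frac1{1-s}=1+\frac c{1-2c}\le1+3c\le1+6aL.\qquad∎$$

**Proposition 1 (One post-processed stage).** Run the algorithm of Section 3.3 on any input with $|\bar x_t|\le B$ for $t\le M+L$, and with any black-box forecasts. Then:

(a) for every $m\le M$, $\ \sum_{t=1}^m|e_t|^2\le\sum_{t=1}^m|\Lambda_t-\hat y_t|^2+3B^2T^{2/3}$;

(b) $-\sum_{t\le M}\langle e_t,Z_t\rangle\le253\sqrt L\,NB^2T^{2/3}$;

(c) $|(S_{1-\epsilon}o')_t|\le\bigl(1+\sqrt{L/(nN)}\bigr)B$ for $t\le M$.

*Proof.* The parameters satisfy $\epsilon L\le1/4$ and $\epsilon L/2\le\zeta\le\epsilon L$.

*Step 1 (the target lies in the ball).* Since $o_t=\bar x_t-(1-\epsilon)\bar x_{t-1}$,
$$\Lambda_t+\bar x_t=\bar x_{t+L}+\epsilon\sum_{j=0}^{L-1}\bar x_{t+j}.\tag{12}$$
Thus $\Lambda_t\in C_t$. The clipped error $\check e_t=\Lambda_t-\check y_t$ therefore satisfies $|\check e_t|\le|\Lambda_t-\hat y_t|$.

The ball has radius at most $1.25B$, so $|e_t|\le2.5B$ and $|\check e_t|\le2.5B$. The bound on $e_t$ also holds for $t\le0$, where $y_t=\bar x_t=0$. Moreover $|o_t|\le2B$ and $|y_t|\le2.25B$, so $|o'_t|\le6.5B$. As $1/\alpha\le3.5N$,
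$$|Z_t|\le\frac{9B}\alpha,\qquad|\langle e_t,Z_t\rangle|\le80NB^2,\qquad\eta\langle e_t,Z_t\rangle^2\le\mu.\tag{13}$$

*Step 2 (the projection inequality).* Apply the variational inequality for the projection (5) to the point $\Lambda_t\in C_t$, and multiply by $1+\theta_t$:
$$\bigl\langle\check y_t-y_t-\theta_tZ_t+\mu\nabla\Psi(g_t),\,e_t\bigr\rangle\le0.$$
Since $\check e_t=e_t-(\check y_t-y_t)$, it follows that
$$|\check e_t|^2\ge|e_t|^2-2\theta_t\langle Z_t,e_t\rangle+2\mu\langle\nabla\Psi(g_t),e_t\rangle.\tag{14}$$

*Step 3 (the potential).* Put $\lambda=\sqrt\zeta/(3B)$. The Hessian of $\Psi$ is at most $\lambda^2\Psi I$, and $\lambda|e_t|\le\sqrt\zeta\le1/2$. Hence $\Psi\le2\Psi(g_t)$ on the segment from $g_t$ to $G_t=g_t+e_t$. Taylor's theorem gives
$$\Psi(G_t)\le(1+\zeta)\Psi(g_t)+\langle\nabla\Psi(g_t),e_t\rangle.$$
By convexity, $\Psi(g_t)\le(1-\zeta)\Psi(G_{t-L})+\zeta$. Therefore
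$$\Psi(G_t)\le\Psi(G_{t-L})+\langle\nabla\Psi(g_t),e_t\rangle+\tfrac12.$$
The queue update and (13) give
$$\eta Q_t^2\le\eta Q_{t-L}^2-2\theta_t\langle e_t,Z_t\rangle+\mu.$$
Let $\Phi_t=\eta Q_t^2+2\mu\Psi(G_t)$. Combining the last two inequalities with (14),
$$\Phi_t-\Phi_{t-L}\le|\check e_t|^2-|e_t|^2+2\mu.$$
For $-L<t\le0$ we have $G_t=e_t$, so $\Phi_t\le2\mu\cosh\frac12\le3\mu$. Summing over $1\le t\le m$ and using $m+L\le T$,
$$\sum_{t=m-L+1}^m\Phi_t+\sum_{t=1}^m|e_t|^2\le\sum_{t=1}^m|\check e_t|^2+3\mu T\le10B^2T.\tag{15}$$
The first inequality proves (a).

*Step 4 (the moment inequality).* Telescope $Q_t\ge Q_{t-L}-\langle e_t,Z_t\rangle$, then apply Cauchy–Schwarz and (15):
$$-\sum_{t=1}^M\langle e_t,Z_t\rangle\le\sum_{t=M-L+1}^MQ_t\le\sqrt{\frac{10LB^2T}\eta}=80\sqrt{10L}\,NB^2T^{2/3}.$$
This proves (b).

*Step 5 (peak control).* By (15), $\exp(\lambda|G_t|)\le2\Psi(G_t)\le10T^{4/3}$. Hence $|G_t|\le3B\ell/\sqrt\zeta$ for $1\le t\le M$, and the same bound is immediate for $t\le0$.

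Let $\bar E=S_{1-\epsilon}e$. Then $\bar E_t=\sum_{j<L}(1-\epsilon)^jG_{t-j}$, so
$$\epsilon|\bar E_t|\le3\sqrt2\,\ell B\sqrt{\epsilon L}.$$
Apply $S_{1-\epsilon}$ to (2) and substitute (12):
$$(S_{1-\epsilon}o')_t=\bar x_{t+L}-e_t+\epsilon\bar E_{t-1}=(\bar x_t+y_t)-\epsilon\sum_{j=0}^{L-1}\bar x_{t+j}+\epsilon\bar E_{t-1}.$$
Because $y_t\in C_t$ and $\ell\ge2$, the norm of this vector is at most
$$\bigl(1+2\epsilon L+3\sqrt2\,\ell\sqrt{\epsilon L}\bigr)B\le\bigl(1+5\ell\sqrt{\epsilon L}\bigr)B.$$
By the choice of $\epsilon$, this is (c). ∎

**Theorem 2 (Accuracy with polynomial amplification).** Let $D_1,\dots,D_T\in\mathbb R^d$ be any sequence with $|D_t|\le1$. Let every stage apply Baseline Calibration to arbitrary forecasts $\hat Y^k_t$. Put
$$B_*=70\,nN\log^2(10T^2),\qquad\Delta=B_*^2\,T^{2/3}.$$
Then for every stage $k\le n$:

(a) **Accuracy.**
$$\sum_{t=1}^{T-N}|\Lambda^k_t-Y^k_t|^2\le\sum_{t=1}^{T-N}|\Lambda^k_t-\hat Y^k_t|^2+3\Delta.$$

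(b) **Amplification.**
$$\sum_{t=1}^{T-N}|O^k_t|^2\le100N^2\Bigl(\sum_{t=1}^T|D_t|^2+60\Delta\Bigr).$$

(c) **Peak orders.** $|O^k_t|\le2B_*$ for $t\le T-N$.

*Proof.* Let $T_k=T-L_1-\dots-L_k$. By Cauchy–Schwarz, $\sum_k\sqrt{L_k/(nN)}\le1$. Hence $B_k\le\mathrm eB_1\le B_*$ for $k\le n+1$.

Demand satisfies $|(S_{1-\epsilon}D)_t|\le1/\epsilon=B_1$. By induction using Proposition 1(c), the proposition applies to stage $k$ with $M=T_k$, and $|(S_{1-\epsilon}O^k)_t|\le B_{k+1}$ for $t\le T_k$. This proves (a) and (c).

Let $X_k=\sum_{t\le T_k}|(S_\beta O^k)_t|^2$. Lemma 2 and Proposition 1(b) give
$$X_k\le\Bigl(1+\frac{L_k}N\Bigr)\bigl(X_{k-1}+506\sqrt{L_k}\,N\Delta\bigr).$$
Therefore $X_k\le\mathrm e\,(X_0+506N^2\Delta)$. By (3) with $a=1/(6N)$,
$$\sum_{t\le T_k}|O^k_t|^2\le36\,\mathrm eN^2\sum_{t\le T}|D_t|^2+2024\,\mathrm eN^2\Delta,$$
which implies (b). ∎

**Remark (Interpretation and scope).** The inequalities hold on every path. Demand and black-box forecasts may therefore react adversarially to past decisions, and the black boxes may be retrained at any time.

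### A.4 Theorem 3: Sharpness of both factors

**Theorem 3 (Matching examples).** Let $m\ge0$, $j\ge1$ and $l\ge0$ be integers, and let $r_1,\dots,r_l\ge1$. There is a scalar stationary Gaussian chain with $n=m+j+l$ stages and unit lead times such that the first $m+j$ stages are efficient, the last $l$ have inefficiencies $r_1,\dots,r_l$, and
$$\frac{\operatorname{Var}O^n}{\operatorname{Var}D}=(m+1)\Bigl(1+\frac j2\,r_1\cdots r_l\Bigr).$$
If $m=0$, demand is i.i.d.

*Proof.* All white noises below are Gaussian.

*Step 1 (concentration).* Let $D_t=\xi_t+\dots+\xi_{t-m}$, where $\xi$ is standard white noise. Let the first $m$ stages know $\xi$ up to the current time and forecast by conditional means. Induction in (1) gives
$$O^k_t=(k+1)\xi_t+\xi_{t-1}+\dots+\xi_{t-m+k}.$$
Thus $O^m$ is white with variance $\sigma^2=(m+1)^2=(m+1)\operatorname{Var}D$.

*Step 2 (accumulation).* Suppose a stage receives
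$$o_t=w_t+s_t-s_{t-1},\tag{16}$$
where $w$ and $s$ are independent white noises with variances $\sigma^2$ and $v$. Initially $v=0$. Take a fresh independent copy $\tilde w$ of $w$, and define
$$w'_t=\tfrac12\bigl[(w+\tilde w)_t+(w-\tilde w)_{t+1}\bigr],\qquad\chi_t=\tfrac12\bigl[(w+\tilde w)_t-(w-\tilde w)_{t+1}\bigr].$$
These are independent white noises of variance $\sigma^2$. With $\bar s=s+\chi/2$,
$$o_t=\tfrac12(w'_t+w'_{t-1})+\bar s_t-\bar s_{t-1}.$$
Let the stage know $w'$ up to time $t$ and $\bar s$ up to time $t+1$. Its conditional mean is $y_t=w'_t/2+\bar s_{t+1}-\bar s_t$, so it orders
$$o'_t=w'_t+\bar s_{t+1}-\bar s_t.$$
This has the form (16) with $v$ increased by $\sigma^2/4$. After $j$ such stages, $v=j\sigma^2/4$.

*Step 3 (overreaction).* Given an input of the form (16) and $r\ge1$, let $s'_t=s_{t+1}+\nu_t$, where $\nu$ is fresh white noise of variance $(r-1)v$. Let the stage know $w$ up to time $t+1$, and $s$ and $s'$ up to time $t$. Let it forecast $y_t=w_{t+1}+s'_t-s_t$.

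Its error variance is $(r-1)v$, and the optimum is $(r-1)v/r$. Its inefficiency is therefore $r$. It orders $w_{t+1}+s'_t-s'_{t-1}$, which has the form (16) with $v$ multiplied by $r$.

Apply this step with $r=r_1,\dots,r_l$. The final stream has variance $\sigma^2+2v$, which gives the stated ratio. ∎

**Remark (What is sharp).** Taking $l=0$, $m=\lceil n/2\rceil$ and $j=\lfloor n/2\rfloor$ gives amplification at least $n^2/8$ with optimal forecasts. A post-processor that uses only its stage's information cannot change those forecasts without increasing mean squared error. So the quadratic order is necessary at zero loss of accuracy. Taking $m=j=l$ gives at least $n^2\prod_k\rho_k/18$, matching Theorem 1(a). Taking $m=0$ and $j=l$ matches Theorem 1(c).

### A.5 Theorem 4: Saturation under nested information

If each stage knows only the history of its incoming orders, then $H_1\supseteq H_2\supseteq\cdots$. The same inclusions hold if all stages share the same information. Let $\Pi_k$ be the projection onto $H_k$.

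**Theorem 4 (Saturation).** Under Assumption 1, suppose that every stage is efficient, that $H_1\supseteq H_2\supseteq\cdots$, and that $\sum_{j\ge1}\Pi_1D_j$ converges in $L^2$. Then $\sigma_\infty^2=\lim_{T\to\infty}T^{-1}\operatorname{Var}\sum_{t=1}^TD_t$ exists, and
$$\Bigl|\sqrt{\operatorname{Var}O^n}-\sigma_\infty\Bigr|\le2\,\Bigl\|\sum_{j>N}\Pi_1D_j\Bigr\|.$$
In particular, $\operatorname{Var}O^n\to\sigma_\infty^2$ as $n\to\infty$.

*Proof.* Efficiency gives $e^k_j\perp H_k$ for all $j\ge0$. By (2), $\Pi_kO^k_j=\Pi_kO^{k-1}_{j+L_k}$ for $j\ge1$. Since the spaces are nested, $\Pi_nO^n_j=\Pi_n\Pi_1D_{j+N}$. Hence
$$r:=\sum_{j\ge1}\Pi_nO^n_j=\Pi_n\sum_{j>N}\Pi_1D_j.$$

We use the decomposition of Gordin (1969). Let $V$ be the restriction of $U^{-1}$ to $H_n$, and put $w=O^n_0+r-Vr$. Then $V^*w=0$, so the shifts $U^tw$ are orthogonal.

The sums of $U^tw$ and of $O^n_t$ over $1\le t\le T$ differ by a term that is bounded in $L^2$ as $T$ grows. By (1), so do the sums of $O^n_t$ and of $D_t$. Therefore $\sigma_\infty$ exists and equals $\|w\|$. Finally, $\|O^n_0-w\|\le2\|r\|$. ∎

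### A.6 Theorem 5: The newsvendor exponent

Let $d=1$ and $h,p>0$. A *newsvendor chain* is a stationary square-integrable chain in which each stage has a stationary filtration containing its incoming orders. The stage chooses $Y^k_t$ to minimize the conditional expectation of
$$h\,(Y^k_t-\Lambda^k_t)_++p\,(\Lambda^k_t-Y^k_t)_+.$$

**Theorem 5 (Exact growth rate).** Let $K=1+\max(p/h,h/p)$.

(a) Every newsvendor chain satisfies $\operatorname{Var}O^n\le30N^2K^n\operatorname{Var}D$.

(b) For every $n$ and every $1<K'<K$, there is a newsvendor chain with $\operatorname{Var}O^n\ge(K')^n\operatorname{Var}D>0$. It has two-valued demand, unit lead times, fully shared information and unique cost minimizers.

*Proof.* (a) A minimizer is a conditional quantile of level $p/(h+p)$. By Cantelli's inequality, its squared distance from the conditional mean is at most $K-1$ times the conditional variance. Taking $H_k$ to be all centered square-integrable functions of the stage's information gives $\rho_k\le K$. Apply Theorem 1(a).

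(b) Changing the sign of demand exchanges $h$ and $p$, so assume $p\ge h$. Put $q=1/K'$. Then $pq>h(1-q)$.

*Step 1 (promotions that may be canceled).* Schedule a promotion every $n+2$ periods, with a uniformly random phase known to all stages. The promotion at time $\tau$ needs $n$ approvals $b_1,\dots,b_n$. All approvals are independent Bernoulli($q$) variables, and $b_j$ becomes public at time $\tau-j+1$.

Put $A_j=\prod_{i>j}b_i$, which is known at time $\tau-j$. In particular $A_n=1$. Demand is $A_0$ at time $\tau$ and zero between promotions.

*Step 2 (the orders).* We claim that
$$O^k_{\tau-k}=A_k,\qquad O^k_{\tau-j}=A_j-A_{j+1}\quad(0\le j<k),$$
and that $O^k$ vanishes at all other times. This holds for $k=0$. Assume it holds for $k-1$.

If a target takes two values and the larger has probability $q$, then the larger value is the unique minimizer, because $pq>h(1-q)$. There are three cases for stage $k$:

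- At time $\tau-k$ the target is $A_kb_k$, so it chooses $Y^k=A_k$.
- At time $\tau-j$ with $1\le j<k$ the target is $-A_j(1-b_j)$, so it chooses $Y^k=0$.
- At all other times the target is zero, so it chooses $Y^k=0$.

Equation (1) now gives the claim for $k$.

*Step 3 (the variances).* Every stream has mean $\bar D=q^n/(n+2)$. Since $A_n=1$,
$$\operatorname{Var}O^n\ge\frac1{n+2}-\bar D^2\ge q^{-n}\Bigl(\frac{q^n}{n+2}-\bar D^2\Bigr)=(K')^n\operatorname{Var}D.\qquad∎$$

**Remark (Interpretation).** The minimizers in (b) are unique, so any stage that changes its order-up-to levels raises its own expected cost. In this chain the variance ratio can be reduced only if some stage departs from cost minimization. Theorem 2 shows that, under squared error, a polynomial ratio requires no such sacrifice.
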